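# On the Nerode Index of Ordered DAG Grammars with Parallel Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Myhill-Nerode construction for order-preserving DAG grammars (OPDGs) yields a canonical grammar whose size governs the running time bound for learning. This grammar uses parallel rules $A\to B\parallel C$, whereas OPDGs only have clone rules $A\to A\parallel A$. With clone rules, $n$ nonterminals give a Nerode index below $2^n$. We determine what becomes of this bound when parallel rules are admitted, with no limit on the number of rules. If the index is finite, it is at most $2^{O(n^2 4^n)}$, and it can reach $2^{4^n/n^{O(1)}}$ over a single edge label. For languages that also have an OPDG, the base 4 drops to 2 in both bounds. The bounds with base 4 also hold for the minimal automaton of a regular commutative closure of an $n$-variable grammar in Chomsky normal form, over unrestricted alphabets.

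## 1 Introduction

A Myhill-Nerode theorem singles out a canonical device for each language, and usually tells us how much larger than an arbitrary device it can be. The second part matters in grammatical inference, since learners in Angluin's MAT model [1] are typically polynomial in the size of the canonical device. For string and tree automata, the gap is one exponential.

Order-preserving DAG grammars (OPDGs) are hyperedge replacement grammars with a polynomial parsing algorithm, designed for semantic graphs [4]. Björklund, Björklund and Ericson [3] define a Nerode congruence for their languages and a canonical grammar $G_L$ with one nonterminal per live class. They also give a MAT learner whose running time is measured against $G_L$. Their proof shows that an OPDG with $n$ nonterminals has fewer than $2^n$ live classes.

The construction of $G_L$ reaches further than the definition of an OPDG. An OPDG can only place two graphs side by side through a clone rule $A\to A\parallel A$, while $G_L$ has rules $A\to B\parallel C$ with arbitrary nonterminals. Such rules are necessary if every language of finite index is to have a grammar (Observation 5). We call the resulting devices *parallel DAG grammars* (PDGs). They can also generate languages of infinite index, so the bound $2^n$ can at best extend to those PDGs whose index is finite.

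In this paper, we determine how far it extends. Let $F(n)$ be the largest finite index of a language generated by a PDG with at most $n$ nonterminals, with any alphabet and any number of rules. Let $F_0(n)$ be the same maximum over languages that also have an OPDG. We prove that

$$\log\log F_0(n)=n\pm O(\log n)\qquad\text{and}\qquad \log\log F(n)=2n\pm O(\log n).$$

The first estimate is what two nested subset constructions suggest: there are $2^n$ types of sibling subgraphs, and a class may record which of them are present. The second shows that this picture is incomplete. With $n$ nonterminals, almost $2^n$ types can each be made to require exact counting up to a number with almost $2^n$ binary digits. This happens already for cofinite languages of graphs with a single node, over a large alphabet.

Several related trade-offs have been studied. For context-free string grammars that generate regular languages, there is no recursive bound on the index [15]. Over one letter, the bound is $2^{\Theta(n^2)}$ in Chomsky normal form [17]. Regularity of a commutative closure is decidable by results of Ginsburg and Spanier [8], and automata for commutative closures of regular languages are constructed in [2,11]. PDGs can be viewed as tree automata modulo associativity and commutativity [16]. The closest work is that of Bozga, Iosif and Zuleger [5,6], who bound the recognisers of graph grammars whose syntax guarantees finite index. They remark in [6] that the cost of turning a nondeterministic automaton on unordered trees into an algebra appears not to have been studied. We make no syntactic assumption, and know of no earlier matching bounds that are independent of the alphabet. Borrowed techniques are credited where they are used.

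## 2 Preliminaries

*Numbers and vectors.* We write $[n]$ for $\{1,\dots,n\}$, and logarithms are binary. The unit vector for coordinate $S$ is $e_S$. All constants hidden by $O$-notation are absolute.

*Graphs.* A *graph* over a finite ranked alphabet $\Sigma$ is a finite directed acyclic hypergraph with a single root, together with a sequence $ext(g)$ of distinct leaves, called *external*. Every edge has a label, a source, and a sequence of distinct targets whose length is the rank of the label. A *leaf* is a node that is the source of no edge. The *rank* of $g$ is $|ext(g)|$. Isomorphic graphs are identified, and every node counts as its own descendant.

*Order.* An edge is a *common ancestor edge* of two leaves if each of them is a descendant of one of its targets. It is *closest* if no edge leaving one of its targets is a common ancestor edge of the two. It *puts $u$ before $v$* if some target above $u$ precedes all targets above $v$. Following [3,4], we write $u\prec_g v$ if every closest common ancestor edge puts $u$ before $v$.

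*Integer solutions.* We use the proximity theorem of Cook, Gerards, Schrijver and Tardos [7] in the following form. Let $M$ be an integer matrix with $m$ columns whose subdeterminants are at most $\Delta$ in absolute value. If $Mz\le w$ has an integer solution, then every rational solution is within distance $m\Delta$ of an integer solution, in the maximum norm.

## 3 Parallel DAG grammars

### 3.1 DAG operations

Graphs are assembled by the two kinds of concatenation used in [3]. If $g$ and $h$ have equal rank, then $g\parallel h$ is obtained by merging their roots and, position by position, their external nodes. This operation is associative and commutative, and $g^t$ denotes the composition of $t$ copies of $g$. The second kind is given by the right-hand sides of the non-cloning OPDG rules in normal form.

**Definition 1 (Operator).** An *operator* is a graph $f$ with one edge at the root, labelled in $\Sigma$, and $m\ge0$ further unlabelled edges called *slots*. The sources of the slots are distinct targets of the root edge, and their targets are leaves. Moreover,

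- every leaf is external, a target of the root edge, or a target of at least two slots, and
- $\prec_f$ is a linear order on the leaves, in which $ext(f)$ is increasing.

The graph $f(g_1,\dots,g_m)$ is obtained by replacing the $i$th slot from the left by a graph $g_i$ of matching rank. The root and external nodes of $g_i$ are merged with the source and targets of the slot.

Let $\mathcal A_\Sigma$ be the set of graphs that can be built with operators and $\parallel$. A member of the form $f(g_1,\dots,g_m)$ is *prime*. The next fact underlies the parser of [4], and we include a proof for completeness.

**Lemma 2.** *Every graph in $\mathcal A_\Sigma$ is the parallel composition of a unique nonempty multiset of primes, its* factors. *Every prime equals $f(g_1,\dots,g_m)$ for a unique operator $f$ and unique $g_1,\dots,g_m\in\mathcal A_\Sigma$.*

*Proof.* The factors of $g$ are the subgraphs spanned by the individual root edges and everything below them, each marked with $ext(g)$. In particular, every root edge is a common ancestor edge of any two external nodes.

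We show by induction that $u\prec_g v$ whenever $u$ precedes $v$ in $ext(g)$. In $g_1\parallel g_2$, the closest common ancestor edges are those of $g_1$ and $g_2$. Now let $g=f(g_1,\dots,g_m)$, so that $u\prec_f v$. If some slots have both $u$ and $v$ as targets, then each of them lists $u$ first. The closest common ancestor edges in $g$ lie in the corresponding graphs $g_i$, and the induction hypothesis applies. Otherwise, the root edge is the only common ancestor edge in both $f$ and $g$, and it orders $u$ and $v$ alike in both.

No edge puts both $u$ before $v$ and $v$ before $u$. The order of the external nodes is thus determined by the underlying graph.

In a prime $g=f(g_1,\dots,g_m)$, the graph $g_i$ is the subgraph below the $i$th non-leaf target of the root edge. By Definition 1, its external nodes are those of its leaves that are external in $g$ or are targets of an edge outside $g_i$. Their order is determined, as just shown. This fixes $g_1,\dots,g_m$, and hence $f$. ∎

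### 3.2 Grammars and their index

**Definition 3 (Parallel DAG grammar).** A *PDG* $G$ consists of an alphabet $\Sigma$, a finite set $N$ of ranked nonterminals, a set $I\subseteq N$ of initial nonterminals, and finitely many rules

$$A\to f(B_1,\dots,B_m)\qquad\text{and}\qquad A\to B\parallel C$$

with matching ranks. Rules of the second kind are *parallel rules*. If they all have the form $A\to A\parallel A$, then $G$ is an *OPDG* (in normal form).

We write $\mathcal L(A)$ for the set of graphs derivable from $A$, and $\mathcal L(U)$ for the union over $A\in U$. The language of $G$ is $\mathcal L(I)$.

A *context* is a term built from graphs, operators, $\parallel$, and one hole $\square$ of some rank. Any number of edges may be placed in parallel with the hole. The wording in [3] allows only one, but the wider notion is needed to obtain a congruence, which the proofs there rely on.

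**Definition 4 (Index).** Let $L\subseteq\mathcal A_\Sigma$. We write $g\equiv_L h$ if the same contexts take $g$ and $h$ into $L$. A graph is *live* if some context takes it into $L$. The *index* $\operatorname{ind}(L)$ is the number of classes of live graphs.

If the index is finite, the canonical grammar $G_L$ of [3] has the live classes as nonterminals, with the rules $[f(g_1,\dots,g_m)]\to f([g_1],\dots,[g_m])$ and $[g\parallel h]\to[g]\parallel[h]$. It is a PDG for $L$, but in general not an OPDG. In fact, neither type of grammar characterises finite index.

**Observation 5.** *Let $a$ and $b$ be single edges with distinct labels of rank 0. The language $\{a\parallel b\}$ has index 3, but it has no OPDG, since an OPDG that generates $a\parallel b$ also generates $a\parallel a$. The language $\{a^t\parallel b^t\mid t\ge1\}$ has a PDG, but the graphs $a^t$ are pairwise inequivalent.*

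## 4 An upper bound

Throughout this section, $G$ is a PDG with $n$ nonterminals and language $L$. We let $K=n2^n$ and $\pi=K!$. Our aim is to show that if the index is finite, then factors need only be counted up to a doubly exponential threshold, and modulo $\pi$ beyond it.

The *type* of a prime $p$ is $\{A\in N\mid p\in\mathcal L(A)\}$. A *parallel tree* is a finite binary tree labelled by nonterminals, in which every inner node and its two children form a parallel rule. Lemma 2 gives the following criterion.

> $(*)$ A graph $g$ is in $\mathcal L(A)$ if and only if its factors can be matched bijectively with the leaves of a parallel tree with root label $A$, so that the label of each leaf belongs to the type of its factor.

Let $\mathcal T_k$ be the set of nonempty types of primes of rank $k$. Then $|\mathcal T_k|<2^n$, and $\mathcal T_k$ is nonempty for at most $n$ values of $k$. A graph $g$ of rank $k$ is *typed* if all its factors have nonempty types. In this case, $\tau(g)\in\mathbb N^{\mathcal T_k}$ counts its factors by type. Every nonzero vector arises in this way.

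By $(*)$, every $U\subseteq N$ determines a set $V_{k,U}$ of nonzero vectors such that a graph $g$ of rank $k$ is in $\mathcal L(U)$ if and only if it is typed and $\tau(g)\in V_{k,U}$.

A context is *tight* if its hole is the whole term or an argument of an operator. Every other context acts as $c[\square\parallel h]$ for some tight $c$ and some graph $h$.

**Lemma 6.** *For every tight context $c$ there is a set $U\subseteq N$ such that $c[g]\in L\iff g\in\mathcal L(U)$, for all $g$ of the rank of the hole.*

*Proof.* We use induction on the number of operators above the hole. For $c=\square$, take $U=I$. Otherwise, $c[g]$ is $c'[p]$ or $c'[p\parallel h]$, where $c'$ is tight and $p=f(g_1,\dots,g_m)$ has $g$ as its $i$th argument. Let $U'$ be the set for $c'$.

In the first case, let $U''=U'$. In the second, let $U''$ contain the label of every leaf of a parallel tree with root label in $U'$ whose other leaves can be matched with the factors of $h$. By $(*)$, we have $c[g]\in L\iff p\in\mathcal L(U'')$. By Lemma 2, we can take for $U$ the set of all $B_i$ in rules $B\to f(B_1,\dots,B_m)$ with $B\in U''$ and $g_j\in\mathcal L(B_j)$ for $j\ne i$. ∎

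The sets $V_{k,U}$ that arise from tight contexts are called *sections*. Lemma 6 shows that live graphs are typed. It also gives the following fact, where $t\ge1$.

> $(**)$ If $p$ is a prime of type $S\in\mathcal T_k$ and $p^t\equiv_L p^{t+t'}$, then $v\in V\iff v+t'e_S\in V$ for all sections $V\subseteq\mathbb N^{\mathcal T_k}$ and all $v$ with $v_S\ge t$.

We analyse the sets $V_{k,U}$ with the pumping technique familiar from Parikh's theorem; compare [13]. A *pump* in a parallel tree is given by two equally labelled nodes, $x$ properly above $y$. It consists of the subtree at $x$ minus the subtree at $y$, and contains at least one leaf. It can be cut out, or inserted at any node that has the label of $x$.

**Lemma 7.** *A parallel tree with at most $q$ marked nodes and more than $(2q+1)K$ leaves has a pump with no marked node and at most $K$ leaves.*

*Proof.* Mark the root as well, and let $R$ consist of the marked nodes and their ancestors. If a subtree disjoint from $R$ has height at least $n$, then it contains a subtree of height exactly $n$. The latter has at most $2^n$ leaves and a path with $n+1$ nodes, and so contains a suitable pump. We may thus assume that every subtree disjoint from $R$ has at most $2^{n-1}$ leaves.

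Call a node of $R$ *special* if it is marked or has two children in $R$. There are at most $2q+1$ special nodes, and $R$ splits into downward paths, each ending in its only special node. If one of these paths has more than $n$ nodes, then two of its last $n+1$ nodes give an unmarked pump with at most $n2^{n-1}$ leaves. Otherwise $|R|\le(2q+1)n$, and the tree has at most $|R|2^n\le(2q+1)K$ leaves, a contradiction. ∎

**Lemma 8.** *Let $V=V_{k,U}$, $v\in\mathbb N^{\mathcal T_k}$ and $S\in\mathcal T_k$. For all sufficiently large $t$, we have $v+te_S\in V\iff v+(t+\pi)e_S\in V$.*

*Proof.* In a tree that witnesses $v+te_S\in V$, mark the leaves matched with types other than $S$. Their number is independent of $t$. For large $t$, Lemma 7 gives a pump with $j\le K$ leaves, all matched with $S$. Inserting $\pi/j$ copies shows that $v+(t+\pi)e_S\in V$. On each residue class modulo $\pi$, membership is therefore eventually monotone in $t$, and hence eventually constant. ∎

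Although $V_{k,U}$ has exponential dimension, it can be described with coefficients of polynomial length. The last step of the proof is the quantifier elimination method of Haase et al. [10].

**Lemma 9.** *There is a bound $H=2^{O(n^2)}$ such that every $V_{k,U}$ is defined by a finite Boolean combination of linear congruences and inequalities $\alpha\cdot v\le\beta$, where $\beta$ and the entries of $\alpha$ are integers of absolute value at most $H$.*

*Proof.* Let $\Pi\subseteq\mathbb N^N$ be the set of vectors that count the leaf labels of parallel trees with root label in $U$. Given such a tree, mark one node for each label that occurs. By Lemma 7, we can cut out unmarked pumps with at most $K$ leaves until at most $(2n+1)K$ leaves remain. Since no label has disappeared, each of these pumps can be reinserted any number of times.

Hence $\Pi$ is a finite union of sets $\{b+Pz\mid z\in\mathbb N^m\}$. Here $b$ has sum at most $(2n+1)K$, and the columns of $P$ are distinct vectors in $\mathbb N^N$ with sum at most $K$. In particular, $m\le(K+1)^n$.

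By Hall's theorem, factors counted by $v$ can be matched with leaves counted by $u$ if and only if

$$\sum_{S\subseteq X}v_S\le\sum_{A\in X}u_A\quad\text{for all }X\subseteq N,\qquad\text{and}\qquad\sum_{A}u_A\le\sum_Sv_S .$$

Substitute $u=b+Pz$ and add the constraints $-z\le0$. This presents $V_{k,U}$ as a finite union of sets

$$\{v\mid Mz\le Qv+c\text{ for some }z\in\mathbb Z^m\},$$

where the entries of $M$, $Q$ and $c$ are bounded in absolute value by $K$, $1$ and $(2n+1)K$, respectively. If $m=0$, such a set already has the required form, so let $m\ge1$.

Apart from the rows for $-z\le0$, the rows of $M$ lie in the row space of $P$, which has dimension at most $n$. Expanding along the former rows shows that all subdeterminants of $M$ are bounded by $\Delta=n!K^n$.

Suppose that the system has an integer solution for $v$. Its rational solutions are nonnegative, so they include a vertex $M_J^{-1}(Qv+c)_J$, where $J$ is a set of $m$ rows. Let $\delta=|\det M_J|\le\Delta$. By the proximity theorem, some integer solution $z$ satisfies

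$$\delta z=\delta M_J^{-1}(Qv+c)_J+r,$$

where $r$ is an integer vector with entries bounded by $m\Delta^2$. The matrix $\delta M_J^{-1}$ is integral, with entries bounded by $\Delta$.

It therefore suffices to state that, for one of finitely many pairs $(J,r)$, this $z$ is integral and solves the system. The first condition is a conjunction of congruences. After multiplication by $\delta$, the second is a system of inequalities in $v$ whose integer coefficients and constants are bounded by a fixed polynomial in $m$, $K$ and $\Delta$. All three are $2^{O(n^2)}$. ∎

The least common multiple of the moduli may be very large, but it does not enter the next bound.

**Lemma 10.** *There is a bound $\theta=2^{O(n^22^n)}$ with the following property. If $\operatorname{ind}(L)$ is finite, $V$ is a section, and $v_S\ge\theta$, then $v\in V\iff v+\pi e_S\in V$.*

*Proof.* Fix $V$ and $S$, and call $v$ a *defect* if exactly one of $v$ and $v+\pi e_S$ is in $V$.

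We first show that $v_S$ is bounded on the defects. Let $p$ be a prime of type $S$. Since the index is finite, $p^t\equiv_Lp^{t+t'}$ for some $t,t'\ge1$. If $v$ were a defect with $v_S\ge t$, then by $(**)$, so would be $v+jt'e_S$ for every $j\in\mathbb N$. This contradicts Lemma 8.

Now let $v$ be a defect. Each inequality in the description from Lemma 9 has the two *sides* $\alpha\cdot x\le\beta$ and $\alpha\cdot x\ge\beta+1$. Let $Y$ be the polyhedron of real vectors $x\ge0$ such that, for every inequality, $x$ is on the same side as $v$, and $x+\pi e_S$ is on the same side as $v+\pi e_S$.

Suppose that $x_S$ is unbounded on $Y$. Then $Y$ has an integer recession direction $r\ge0$ with $r_S>0$, which we scale to be divisible by all moduli in the description. Adding $r$ to $v$ or to $v+\pi e_S$, any number of times, changes the truth of no inequality and no congruence. All vectors $v+jr$ are then defects, contradicting the previous bound.

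Thus $x_S$ attains its maximum at a vertex of $Y$. The constraints of $Y$ have integer coefficients bounded by $H$ and integer right-hand sides bounded by $3\pi H$. In dimension $D<2^n$, Cramer's rule gives $v_S\le3\pi D!\,H^D$. As $\log\pi\le K\log K=O(n^22^n)$, the claim follows. ∎

**Theorem 11.** *Let $L$ be generated by a PDG with $n$ nonterminals.*

1. *If $\operatorname{ind}(L)$ is finite, then $\operatorname{ind}(L)\le2^{O(n^24^n)}$.*
2. *If $L$ is also generated by some OPDG, then $\operatorname{ind}(L)\le n3^{2^n}$.*

*Proof.* Write $v\sim v'$ if, in each coordinate, the two vectors either agree, or are both at least $\theta$ and congruent modulo $\pi$. This relation is compatible with addition, and by Lemma 10, every section is a union of its classes. By Lemma 6, typed graphs of equal rank with $\tau(g)\sim\tau(g')$ are equivalent. Hence $\operatorname{ind}(L)\le n(\theta+\pi)^{2^n}$, which proves the first statement.

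In an OPDG, a nonterminal generates a graph with at least two factors if and only if it has a clone rule and generates each factor. Lemma 6, applied to an OPDG for $L$, thus gives $p^2\equiv_Lp^3$ for all primes $p$. By $(**)$, the preceding count is valid with 2 in place of $\theta$ and 1 in place of $\pi$. ∎

## 5 A matching lower bound

### 5.1 Stars and windows

We first work over an alphabet $\Gamma$ of symbols of rank 0, called *letters*. Every graph is then a *star*, that is, a root with a nonempty multiset of edges. We identify stars with nonzero vectors $v\in\mathbb N^\Gamma$, and write $v(X)$ for the total number of letters from $X\subseteq\Gamma$.

Languages are described by commutative regular expressions. The *atoms* are $X$ (one letter from $X$) and $X^*$, for $X\subseteq\Gamma$. They are combined by unions of any number of operands, binary products, and Kleene stars. The *cost* of an expression is its number of distinct subexpressions, each atom counting as one. By repeated squaring, $E^j$ costs $O(\log j)$ more than $E$.

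An expression of cost $t$ gives a PDG with $t$ nonterminals for the same nonzero vectors. To see this, use one nonterminal per subexpression. A starred subexpression $A$ gets the rules $A\to\varepsilon$ and $A\to A\parallel A$, and rewrites to its operand or, in an atom, to any of its letters. The other cases are immediate. The usual removal of empty and unit rules adds no nonterminals.

Suppose that every letter has an *address*, which is a subset of a set $\Omega$ of $r$ colours. Fix $w<r$, and call the $w$-element subsets of $\Omega$ *windows*. A letter is *visible* in a window if its address is contained in it. Let $C_i$ be the set of letters whose address contains the colour $i$, and let

$$W=\Big(\bigcup_{i\in\Omega}C_i^*\Big)^{r-w}.$$

**Lemma 12.** *The expression $W$ has cost $r+O(\log r)$. A vector $v$ is in $W$ if and only if there is a window in which no letter occurring in $v$ is visible.*

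*Proof.* The cost is clear. A vector is in $W$ exactly if some set of at most $r-w$ colours meets the address of each of its letters. Such a set can be enlarged to exactly $r-w$ colours, and its complement is the window. ∎

This already suffices for languages that have an OPDG.

**Lemma 13.** *For every $s\ge2$, some PDG with $2s+O(\log s)$ nonterminals generates a language of stars that has an OPDG and index $2^{\binom{2s}{s}}-2$.*

*Proof.* Let $\Omega=[2s]$ and $w=s$, and let the letters be the windows, each being its own address. Then $W$ describes the stars in which some letter is missing. An OPDG generates them with one clonable nonterminal per missing letter.

A star is live exactly if its set of letters is a proper subset of $\Gamma$, and this set determines its class. If a letter occurs in a live star $g$ but not in $h$, then adding all letters missing from $g$ separates the two. ∎

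The doubly exponential growth does not depend on having many rules.

**Observation 14.** *Over three labels, a PDG with $O(s\log s)$ rules of bounded size generates a language that has an OPDG and index at least $2^{\binom{2s}{s}}-2$.*

*Proof.* Use labels $0,1$ of rank 1 and $\#$ of rank 0, with the rules

$$D_0\to0(D_0)\mid1(D_0)\mid\#,\qquad D_1\to1(D_0),\qquad D_{i+1}\to0(D_i)\mid1(D_i)\quad(1\le i<2s).$$

For $i\ge1$, the nonterminal $D_i$ generates the paths whose $i$th label is 1. Use these sets as the $C_i$ in the proof of Lemma 13. After the removal of empty and unit rules, $O(\log s)$ nonterminals have $O(s)$ rules each, and the others have boundedly many.

An OPDG generates the language with one clonable nonterminal for each set of $s$ positions. The paths that spell the characteristic words of the windows behave as the letters of Lemma 13. ∎

### 5.2 Two ladders

To go further, we generate the stars that violate a system of linear inequalities with few but very large solutions. The difficulty is that the system must have exponentially many inequalities, all handled by the same nonterminals.

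The expression $W$ helps in one direction only. It can absorb all letters except a chosen few, and thereby certify that those few are rare. It cannot certify that they are frequent. Almost all inequalities must therefore be lower bounds. We obtain the upper bounds from complementary variables with a fixed sum, an idea familiar from Lipton's counter construction [14].

Let $\ell\ge2$ and $d=2^\ell$. The system consists of a long ladder with variables $x_j,\bar x_j$ for $j\in[d]$, a short ladder with variables $x'_j,\bar x'_j$ for $j\in[\ell]$, and two further variables $y,y'$:

$$
\begin{array}{llll}
(1)&y\le\bar x_j+x_j\quad(j\le d)&\qquad(1')&y'\le\bar x'_j+x'_j\quad(j\le\ell)\\
(2)&y\le2x_j+\bar x_{j+1}\quad(j<d)&\qquad(2')&y'\le2x'_j+\bar x'_{j+1}\quad(j<\ell)\\
(3)&y\le2x_d&\qquad(3')&y'\le2x'_\ell\\
(4)&\sum_j(\bar x_j+x_j)\le y'&\qquad(4')&\sum_j(\bar x'_j+x'_j)\le\ell y'\\
(5)&x_1\le1&\qquad(5')&x'_1\le y
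\end{array}
$$

The short ladder serves to impose $y'\le dy$. Writing the coefficient $d$ by repeated squaring would cost another $\ell$ nonterminals, which is precisely the factor of two that we want to gain.

**Lemma 15.** *The system has finitely many solutions over $\mathbb N$, and all of them satisfy $(1)$ with equality. One solution has $y=2^d$ and $\bar x_j\ge2^{d-1}$ for all $j$.*

*Proof.* By $(4')$, all inequalities $(1')$ are equalities. Substituting $\bar x'_{j+1}=y'-x'_{j+1}$ in $(2')$ gives $x'_{j+1}\le2x'_j$. With $(3')$ and $(5')$, we obtain $y'\le2^\ell x'_1\le dy$.

Now $(4)$ forces equality in $(1)$, and the same argument gives $y\le2^dx_1\le2^d$. Every variable is thus at most $d2^d$.

The required solution is

$$y=2^d,\quad y'=dy,\quad x_j=2^{j-1},\quad x'_j=2^{j-1}y,\quad\bar x_j=y-x_j,\quad\bar x'_j=y'-x'_j .$$

It satisfies all the inequalities with equality. ∎

List the ladder variables in the order $\bar x_1,x_1,\dots,\bar x_d,x_d,\bar x'_1,x'_1,\dots,\bar x'_\ell,x'_\ell$. Every inequality in the four *families* $(1)$, $(2)$, $(1')$, $(2')$ has two consecutive variables on its right-hand side. The next lemma isolates each such pair by a window. Its checksum is that of Graham and Sloane [9].

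**Lemma 16.** *For every $m\ge4$, there are a set $\Omega$ of $r=\log m+O(\log\log m)$ colours, a number $w<r$, and addresses $\alpha_1,\dots,\alpha_m\subseteq\Omega$ such that each $Z_j=\alpha_j\cup\alpha_{j+1}$ has size $w$ and contains no $\alpha_i$ with $i\notin\{j,j+1\}$.*

*Proof.* Let $s$ be least with $\binom{2s}{s}\ge m$, so that $2s=\log m+O(\log\log m)$. The revolving-door order lists the $s$-element subsets of $[2s]$ without repetition, so that consecutive sets differ by the exchange of one element [12, Section 7.2.1.3]. Let $Y_1,\dots,Y_m$ be the first $m$ sets. Let $\sigma_j$ be the sum of the elements of $Y_j$ modulo $2s$, written with $t=\lceil\log2s\rceil$ bits. Define

$$\Omega=[2s]\cup(\{0,1\}\times[t]\times\{0,1\}),$$
$$\alpha_j=Y_j\cup\{(j\bmod2,\ b,\ \text{bit $b$ of }\sigma_j)\mid b\in[t]\}.$$

Then $r=2s+4t$, and every $Z_j$ has size $w=s+1+2t$.

Suppose that $\alpha_i\subseteq Z_j$, and let $j'\in\{j,j+1\}$ have the parity of $i$. The triples show that $\sigma_i=\sigma_{j'}$. Both $Y_i$ and $Y_{j'}$ arise from $Y_j\cup Y_{j+1}$ by deleting one element. The two deleted elements are congruent modulo $2s$, and hence equal. Thus $i=j'$. ∎

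**Theorem 17.** *For every sufficiently large $\ell$, there is a PDG with $\ell+O(\log\ell)$ nonterminals, over $2^{O(\ell)}$ letters, that generates all but finitely many stars. Its language has finite index at least $2^{4^\ell-2^\ell}$.*

*Proof.* Every variable of the system becomes a letter. The ladder letters get the addresses from Lemma 16 with $m=2d+2\ell$, so $r=\ell+O(\log\ell)$. The letters $y$ and $y'$ get the empty address.

A family *uses* the window $Z_j$ if the ladder letters in positions $j$ and $j+1$ form the right-hand side of one of its inequalities. Since $W$ may choose any window, we need to disable the others. For every family $\Phi$ and every window $Z$ that $\Phi$ does not use, we add a *blocker* $b_{\Phi,Z}$, which is a letter with address $Z$. The set $B$ of blockers has at most $4\cdot2^r$ elements, which is at most $2^d$ for large $\ell$. We extend the system by the inequality

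$$(6)\qquad v(B)\le v(y).$$

*The four families.* Let $X=\{x_1,\dots,x_d\}$ and $\bar X=\{\bar x_1,\dots,\bar x_d\}$. For family $(2)$, let $R$ consist of all letters except $y$, those in $X\cup\bar X$, and the blockers of this family. Define

$$E_{(2)}=W\cdot y\,y^*\cdot(X\,y\,y)^*\cdot(\bar X\,y)^*\cdot R^* .$$

Write $X_Z$ and $\bar X_Z$ for the letters of $X$ and $\bar X$ that are visible in $Z$. We claim that $v\in E_{(2)}$ if and only if there is a window $Z$ such that

- (a) $v$ contains no blocker of family $(2)$ with address $Z$, and
- (b) $v(y)>2v(X_Z)+v(\bar X_Z)$.

If $v\in E_{(2)}$, take the window that Lemma 12 provides for the part of $v$ coming from $W$. This part contains no visible letter. No factor of the expression can then supply $b_{(2),Z}$, which gives (a). The letters of $X_Z$ and $\bar X_Z$ must come from $(Xyy)^*$ and $(\bar Xy)^*$, which gives (b).

Conversely, assume (a) and (b). Assign to $W$ all invisible letters among $X$, $\bar X$ and the blockers of the family. Since windows have equal size, (a) ensures that none of these blockers remains. By (b), the other factors generate the rest of $v$. This proves the claim.

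If family $(2)$ uses $Z$, then (a) is vacuous, and by Lemma 16, (b) says exactly that the corresponding inequality fails. The expression $E_{(1)}$ is defined likewise, with $(Xy)^*$ in place of $(Xyy)^*$ and with its own blockers. The expressions $E_{(1')}$ and $E_{(2')}$ use the primed letters. All four share the subexpression $W$.

*The remaining inequalities.* Each of the other seven has the form $v(T)\le c+\mu\,v(T')$, where $T$ and $T'$ are disjoint sets of letters, $c\in\{0,1\}$, and $\mu\in[\ell]$. Its violations are described by

$$T^{c+1}\cdot T^*\cdot(T'\,T^\mu)^*\cdot(\Gamma\setminus(T\cup T'))^* .$$

Let $L$ be the set of stars described by the union of all eleven expressions. The total cost is $r+O(\log r)+O(\log\ell)=\ell+O(\log\ell)$.

*The index.* A star outside $L$ satisfies the whole system, including $(6)$. By Lemma 15, there are finitely many such stars. All stars larger than these are equivalent, so the index is finite, and every star is live.

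Let $v^*$ consist of the special solution from Lemma 15 and one copy of every blocker. It satisfies $(6)$, since $|B|\le2^d$. In each family, the unused windows fail (a) and the used windows fail (b). Hence $v^*\notin L$.

For $u\in[2^{d-1}]^d$, let $g_u$ be the star with $u_j$ copies of $\bar x_j$ for each $j$, and let $h_u=v^*-g_u$. Then $g_u\parallel h_u\notin L$. If $u'\ne u$, then $g_{u'}\parallel h_u$ has $\bar x_j+x_j\ne y$ for some $j$. By Lemma 15, it is not a solution, and so it belongs to $L$. The $2^{d(d-1)}$ stars $g_u$ are therefore pairwise inequivalent. ∎

### 5.3 A single edge label

The large alphabet can be replaced by patterns of shared leaves, at almost no cost in nonterminals.

**Lemma 18.** *Let $L$ be a nonempty language of finite index over $\gamma\ge4$ letters, generated by a PDG with $n$ nonterminals. Then some PDG with $n+O(\log\log\gamma)$ nonterminals, over one label of rank 3, generates a language $L'$ of finite index at least $\operatorname{ind}(L)$. If $L$ has an OPDG, then so has $L'$.*

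*Proof.* Let $t_j$ be the complete ternary tree of height $j$, with all leaves external from left to right. Choose the least $i$ such that $3^i=2m+1$ with $m\ge\log\gamma$. We add nonterminals $T_1,\dots,T_i$, with one rule each, so that $T_j$ generates $t_j$.

For every word $\omega\in\{1,2,3\}^{3m}$ with $m$ occurrences of each digit, define an operator $f_\omega$ of rank 0 with three slots and the leaves $0,\dots,3m$. Leaf 0 is a target of all slots, and leaf $j\ge1$ is a target of the two slots other than $\omega_j$. Each slot lists its $2m+1$ targets in increasing order. Any two leaves share a slot, so $\prec_{f_\omega}$ is the numerical order, and Definition 1 is met.

The word $\omega$ can be read off from $f_\omega$. By Lemma 2, we thus have at least $2^m\ge\gamma$ distinct primes $f_\omega(t_i,t_i,t_i)$. Give each letter $x$ its own word $\omega(x)$, and replace every rule $A\to x$ by $A\to f_{\omega(x)}(T_i,T_i,T_i)$. This leaves the parallel rules unchanged, so it takes OPDGs to OPDGs.

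The new language $L'$ consists of the encoded stars of $L$. By Lemma 2, its live graphs are $t_1,\dots,t_i$ and the encoded live stars. The trees $t_j$ have positive rank, so a context that takes an encoded star into $L'$ can only add encoded letters in parallel. Hence $\operatorname{ind}(L')=\operatorname{ind}(L)+i$. ∎

We can now state the main result.

**Theorem 19.** *There is a constant $c$ such that, for all sufficiently large $n$,*

$$2^{2^n/n^c}\le F_0(n)\le n3^{2^n}\qquad\text{and}\qquad2^{4^n/n^c}\le F(n)\le2^{cn^24^n}.$$

*Both lower bounds hold over a single edge label of rank 3.*

*Proof.* The upper bounds are Theorem 11. For the lower bounds, apply Lemma 18 to the grammars of Lemma 13 and Theorem 17. We can choose $2s=n-O(\log n)$ and $\ell=n-O(\log n)$, respectively, so that at most $n$ nonterminals are used. ∎

A PDG over letters is a grammar in Chomsky normal form, read commutatively. The minimal automaton of the commutative closure has one state per live class, and at most two more, for the empty word and the dead words. Theorems 11 and 17 thus have a counterpart for strings.

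**Corollary 20.** *If the commutative closure of the language of an $n$-variable grammar in Chomsky normal form is regular, then its minimal DFA has at most $2^{O(n^24^n)}$ states, whatever the alphabet. Over alphabets of size $2^{O(n)}$, it can have $2^{4^n/n^{O(1)}}$ states, even when the closure is cofinite.*

We end with what the bounds mean for learning. Since $G_L$ has $\operatorname{ind}(L)$ nonterminals, a learner that returns $G_L$ may have to write down $2^{4^n/n^{O(1)}}$ of them for a target given by $n$. By Observation 14, the output can be doubly exponential in $s$ even when the target has an OPDG and is given by a PDG of total size $O(s\log s)$. These statements concern $G_L$ and not every unambiguous grammar. Indeed, repeated doubling generates $\{a^{2^n}\}$, which has index $2^n$, using $n+1$ nonterminals with disjoint languages. Finally, the grammars of Theorem 17 have exponentially many rules, and we do not know whether the base 4 can be reached with polynomially many.
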